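# Strategic Voting Across Teams in Stable Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In many two-sided markets an agent is a team, whose members vote on the preference order that it submits. Schmerler, Hazon and Kraus analyzed the manipulation of such a vote within one team, under the Borda rule and the men-proposing Gale–Shapley algorithm. They asked what happens when the manipulators belong to different teams.

We answer this question for the model in which every manipulated team has a target spouse. On the women's side, for every voting rule, the problem with any number of teams reduces in polynomial time to the problem with one team. On the men's side it is NP-hard, with one manipulator per team, for every nontrivial scoring rule and for Copeland, Kemeny, ranked pairs and Schulze. Allowing polynomially many additional manipulators does not remove this hardness. For scoring rules with one manipulator per team, the men's problem is nevertheless fixed-parameter tractable in the number of teams. Under Borda, two voters on opposite sides already give an NP-complete problem.

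We also ask whether a given voter belongs to a coalition whose members all gain by lying, when the teams are men and have a fixed size. Under a dictatorship and Gale–Shapley, the answer is always no. Under every stable mechanism and every non-imposed rule that is non-dictatorial for all large numbers of candidates, the question has no polynomial-time algorithm unless NP ⊆ P/poly. This last result allows sides of different sizes, and it lets each team number its candidates in its own way.

## 1 Introduction

Since the work of Gale and Shapley [8], stable matching has become a standard way of assigning students to schools and doctors to hospitals. The usual model treats each participant as an individual with one preference order. Often, however, the participant is a group, and its order is the outcome of a vote.

Schmerler, Hazon and Kraus [18] introduced strategic voting into this setting. In their example, teams of students rank the professors who might supervise their projects, and the Gale–Shapley (GS) algorithm computes the assignment. They showed that a single Borda voter can efficiently decide how to obtain a given professor. For a coalition inside one team the problem is NP-complete, but one additional manipulator on the proposing side, or two on the other side, suffice to overcome the hardness.

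Now suppose that several friends sit in different teams and coordinate their ballots. Each of them has only limited influence over his own team. Yet a proposal made by one team, even a rejected one, may change the professor of another team. Such coalitions were left as an open problem in [18], together with voting rules other than Borda. In this paper we address both. As usual, we call the proposing side the men and the other side the women.

We begin with the men's side, where each of $c$ teams has a target. We show that the entire market can be replaced by $c$ forbidden sets and $c$ lists, and that essentially any lists can occur. It follows that the problem is NP-hard for every nontrivial scoring rule, and for every rule that follows a ballot cast by a majority. In contrast to [18], additional manipulators do not help. The same description, combined with Ramsey's theorem, gives a fixed-parameter algorithm in $c$ for scoring rules with one manipulator per team.

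We then turn to the women's side, which was the more involved one in [18]. Here it is the easier one: for every voting rule, many teams are no harder than one. If the coalition spans both sides, then two Borda voters suffice for NP-completeness.

Finally, we replace the targets with the voters' own preferences, and ask whether a given voter in a men's team belongs to a profitable coalition. Under GS, dictatorships admit no such coalition. For every non-imposed rule that is non-dictatorial for all large numbers of candidates, the question is intractable unless NP ⊆ P/poly, whichever stable mechanism is used. Here the team size is fixed, the sides may differ in size, and each team has its own numbering of the candidates.

All of our hardness results concern the worst case, and the manipulators have complete information.

## 2 Related Work

Bartholdi, Tovey and Trick [2] proposed computational hardness as a barrier to strategic voting. Coalitional manipulation of Borda was shown to be NP-hard by Davies et al. [6] and by Betzler et al. [3], while Zuckerman et al. [22] gave an algorithm that needs at most one additional manipulator. Conitzer and Sandholm [5] made several rules hard to manipulate by adding a preliminary round. We leave the rule unchanged, and the hardness comes from the market that receives its output. The work closest to ours is [18], in which all of the manipulators are in one team.

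Most studies of the manipulation of GS let an agent submit any order. Dubins and Freedman [7] proved that a coalition of men cannot make all of its members strictly better off, and Huang [13] studied weak improvements. Teo et al. [20] solved the problem of a single woman. Kobayashi and Matsui [14] introduced the suitor graph to decide whether a coalition of women can obtain a prescribed matching. Our algorithm for the women's side extends their method to teams with restricted sets of orders. Shen et al. [19] proved that it is NP-complete to make every woman in a coalition strictly better off. Hosseini et al. [11, 12] gave polynomial-time algorithms for one male accomplice, and for a man and a woman who act together.

Boehmer et al. [4] studied bribery in stable marriage, where the changes are limited by a common budget. Manlove et al. [15] proved that, when preferences have ties, it is NP-hard to decide whether a given pair belongs to a weakly stable matching. Our Lemma 8 is in the same spirit, but it must also control every stable matching and the gain of every liar. Pini et al. [16] constructed particular stable mechanisms that are hard to manipulate.

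Our analysis of the men's side uses rotations [10]. The argument that the order of their elimination is irrelevant parallels Wilson's cycle popping [21]. Gonczarowski and Thomas [9] used related chains of undone rejections to describe how one agent affects the options of the others.

## 3 Preliminaries

There are sets $M$ of men and $W$ of women. Except in Section 7, $|M|=|W|=k$. Every agent $a$ submits a strict total order $\succ_a$ over the other side. A matching $\mu$ is *stable* if no man and woman prefer each other to their spouses. The GS algorithm returns the stable matching that every man weakly prefers to all other stable matchings [8]. This remains true when some pairs are unacceptable [10], and the symmetric statement holds when the women propose.

Some agents are *teams*. The other agents are *honest*, and their orders are given. A team consists of honest voters, whose ballots are given, and of manipulators. A social welfare function (SWF) $\mathcal F$ maps these ballots to the order of the team. An order is *attainable* for a team if its manipulators can make it the output of $\mathcal F$.

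Each team numbers its candidates, and the numbering is part of the input. For the usual rules it is just the tie-breaking order. Only Section 7 makes use of different numberings for teams on the same side.

A *scoring rule* is given by integers $\alpha_1\ge\dots\ge\alpha_k$, computable in time polynomial in $k$. We always assume that it is nontrivial, that is, $\alpha_1>\alpha_k$. A ballot gives $\alpha_i$ points to its $i$-th candidate, and the candidates are ordered by their totals. Borda is the case $\alpha_i=k-i$.

An SWF is *majoritarian* if a ballot that is cast by more than half of the voters is always the output. Copeland, Kemeny, ranked pairs and Schulze are majoritarian.

**Definition 1 (Manipulation across Teams, MT).** We are given a market with $c$ teams and a target spouse for each team, where the target pairs are disjoint. We are asked whether there are attainable orders for which GS matches every team with its target. Such orders are called *successful*. We write MT-m if all of the teams are men, and MT-w if all of them are women.

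The problems of [18] are the case in which $c=1$ and $\mathcal F$ is Borda.

Given a perfect matching $\mu$, a man $m$ is a *suitor* of $w$ if $w\succ_m\mu(m)$. Thus $\mu$ is stable exactly when every woman prefers her spouse to all of her suitors. If $w$ has a suitor, let $\operatorname{next}_\mu(w)$ be the spouse of her best suitor. A *cycle of $\mu$* is a cycle of this partial map. To *shift* a cycle is to match each of its women with her best suitor. The following facts are standard.

**Lemma 1 (see [10]).** *Let $\mu$ be stable.*

1. *Shifting a cycle yields a stable matching, in which the men that moved are better off.*
2. *If $\mu'$ is stable and the set $\{\mu(m):\mu'(m)\succ_m\mu(m)\}$ is nonempty, then this set contains a cycle of $\mu$.*

*Consequently, $\mu$ is the output of GS if and only if it has no cycle.*

Proofs that do not appear in the main text, including one of Lemma 1, are in the appendix.

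## 4 Men's Side

Let the teams be $m_1,\dots,m_c$, with targets $w_1,\dots,w_c$. Given an order for $m_i$, let $U_i$ be the set of women that it ranks above $w_i$.

### 4.1 From the Market to Lists

An *entry* is a pair $(x,i)$, where $x\ne w_i$ is a woman. It is *owned* by team $i$, and it is *active* if $x\in U_i$.

**Definition 2 (pointer graph).** Let $Q_1,\dots,Q_c$ be lists of entries. The *pointer graph* has the vertices $1,\dots,c$. It has an arc $j\to i$ if the first active entry of $Q_j$ is owned by $i$. If $Q_j$ has no active entry, then no arc leaves $j$. A loop counts as a cycle.

Algorithm 1 extracts such lists from the market. It starts from the matching that is best for the women, subject to the targets. It then follows the map $\operatorname{next}$ from each target, and records every point at which a team could divert the path.

> **Algorithm 1: Reducing the market to lists**
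>
> 1. Run the women-proposing algorithm, where each $m_i$ accepts only $w_i$. Let $\nu$ be the result. If $\nu$ is not perfect, return false.
> 2. For each $i$, let $B_i=\{x: m_i\succ_x\nu(x)\}$.
> 3. For each $j$, run Trace($j$) and answer every test negatively. Let $Q_j$ consist of the tested entries, in order and without repetitions.
>
> **Trace($j$).** Set $\mu\leftarrow\nu$ and $v\leftarrow w_j$, and repeat:
>
> - Scan the men below $\mu(v)$ in $\succ_v$ until a suitor of $v$ is found. For a team $m_i$, this is a *test* of whether $(v,i)$ is active.
> - If there is no suitor, or if the suitor is a team, stop. Otherwise let $v$ be his spouse.
> - If $v$ has already been visited since the last start, shift the cycle that was closed, and start again from $v\leftarrow w_j$ with the new $\mu$.

**Theorem 1.** *Algorithm 1 runs in polynomial time, and each list has at most $ck$ entries. If it returns false, then no orders are successful. Otherwise, orders for the teams are successful if and only if $U_i\cap B_i=\emptyset$ for every $i$ and the pointer graph is acyclic.*

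For $c=1$ every arc is a loop, so the team only has to keep a fixed set of women below its target, as in [18]. If every order is attainable, the problem is again easy, since the teams can choose $U_i=\emptyset$. The difficulty arises when a team cannot avoid some of its entries, and it needs another team to activate an earlier one.

### 4.2 Many Teams

We first show that the lists are essentially arbitrary.

**Lemma 2.** *Suppose that we are given a set of items, an owner $o(e)\in\{1,\dots,c\}$ for each item $e$, and lists $Q_1,\dots,Q_c$ of distinct items, such that every item is in some list. In polynomial time we can build a market with teams $m_1,\dots,m_c$ and with distinct women $z$, $w_1,\dots,w_c$ and $x_e$ (one for each item) that has the following property. Call $e$ active if $x_e\in U_{o(e)}$. Then orders are successful if and only if no $U_i$ contains $z$ and the pointer graph is acyclic.*

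**Theorem 2.** *Let $\mathcal F$ be a scoring rule or a majoritarian SWF. Then MT-m is NP-hard with one manipulator per team. Moreover, given $N$ in unary, it is NP-hard to distinguish instances in which one manipulator per team can succeed from instances in which up to $N$ manipulators per team cannot.*

*Proof.* Given three women $x,w,z$, we use two kinds of teams.

- In a *switch*, one manipulator can put $x$ above $w$, and he can also put $x$ below $w$. In both cases $z$ stays below $w$.
- In a *lock*, $x$ is above $w$ however $N$ or fewer manipulators vote, and one manipulator can keep $z$ below $w$.

Suppose that $\mathcal F$ is majoritarian. A switch has the two honest ballots $(x,w,\dots,z)$ and $(w,x,\dots,z)$, and the manipulator copies one of them. A lock has $N+1$ copies of the first ballot.

For a scoring rule, let $\Delta=\alpha_1-\alpha_k$. Take the $k$ cyclic shifts of a ballot with $y$ first and $y'$ last, and then exchange $y$ and $y'$ in that one ballot. Compared with a complete tie, these ballots transfer $\Delta$ points from $y$ to $y'$. A switch consists of two transfers from $z$ to a fourth woman. A lock has, in addition, $N+1$ transfers from $z$ to $x$. A ballot changes a score difference by at most $\Delta$, and it can change it by exactly $\Delta$ in either direction. So both constructions work, under any tie-breaking order.

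Now take a CNF formula. For each literal $\lambda$, create a team that owns one item $e_\lambda$ and has the list $(e_{\neg\lambda})$. For each clause $C=\lambda_1\vee\dots\vee\lambda_s$, create a team that owns one item $e_C$ and has the list
$$(e_{\lambda_1},\dots,e_{\lambda_s},e_C).$$
Apply Lemma 2. Make the literal teams switches and the clause teams locks, where $w$ is the team's target and $x$ is the woman of its item.

If the formula is satisfiable, let the switches activate exactly the items of the true literals. Every clause and every false literal then points to a true literal, and no arc leaves a true literal. The pointer graph is acyclic, so one manipulator per team succeeds.

Conversely, consider successful orders with up to $N$ manipulators per team. The items $e_\lambda$ and $e_{\neg\lambda}$ are not both active, since their owners would point to each other. Each $e_C$ is active and there is no loop, so some literal of $C$ has an active item. Hence the literals with active items extend to a satisfying assignment. ∎

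That is, unless P = NP, the additive guarantees of [18] have no analogue for coalitions across men's teams.

### 4.3 Few Teams

By Theorem 1, we could guess the first active entry of each list, which gives $k^{O(c)}$ cases. We now remove $c$ from the exponent.

A *query* to team $i$ consists of a set $D$ and at most $c$ sets $A_1,A_2,\dots$ of women. It asks whether some attainable order has $U_i\cap D=\emptyset$ and $U_i\cap A_s\neq\emptyset$ for every $s$. A query concerns one election, and it does not involve the market.

**Theorem 3.** *There is a computable function $h$ such that, for every SWF, MT-m can be decided with $h(c)\,k^{O(1)}$ steps and queries. For scoring rules with one manipulator per team, MT-m is fixed-parameter tractable in $c$.*

We use the following definitions. Let $K\le ck$ be the maximum length of a list. Let $X$ be a set of teams, and let $D=(D_i)_{i\in X}$ be sets of women. A *choice* consists of an attainable order for each $i\in X$, with $U_i\cap D_i=\emptyset$. A *cut* is a vector $g\in\{0,\dots,K\}^X$.

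A choice is *good for $g$* if the pointer graph on $X$ is acyclic when each $Q_j$ is cut after position $g(j)$ and the entries of teams outside $X$ are ignored. Let $\Gamma(X,D)$ be the set of cuts that have a good choice. Shortening a list can only delete an arc, so $\Gamma(X,D)$ is closed downward.

The intuition is as follows. A team helps the others by cutting their lists short, and it may have many incomparable ways of doing so. We show that the number of different demands that the other teams can make of it depends only on $c$. This relies on a lemma about directed graphs.

**Lemma 3.** *Consider a finite directed graph, possibly with loops, in which every vertex is reachable from a set $Z$. Each vertex outside $Z$ is labeled min or max. Then the vertices can be linearly ordered so that the following holds. If each min vertex points to its lowest in-neighbor, and each max vertex points to its highest in-neighbor, then the pointers lead from every vertex to $Z$.*

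**Lemma 4.** *There is a computable function $f$ such that $\Gamma(X,D)$ always has at most $f(c)$ maximal elements.*

The last lemma shows how to answer the queries.

**Lemma 5.** *For a scoring rule and one manipulator, a query can be answered by solving at most $k\,c^c$ bipartite matching problems.*

*Proof of Theorem 3.* By Theorem 1, we need to decide whether $(K,\dots,K)\in\Gamma(\{1,\dots,c\},(B_i)_i)$. We describe a recursive test of whether $g\in\Gamma(X,D)$. For $X=\emptyset$ the answer is yes.

In an acyclic pointer graph, some team $a$ has no outgoing arc. We try every $a\in X$. For $i\in X$, let
$$D'_i=D_i\cup\{x:(x,i)\text{ is among the first }g(a)\text{ entries of }Q_a\}.$$
No arc leaves $a$ exactly when every $U_i$ avoids $D'_i$.

Let $p_a(j)$ be the position of the first active entry of $Q_j$ that is owned by $a$, or $\infty$ if there is none. If no arc leaves $a$, then the choice is good for $g$ exactly when its restriction to $X\setminus\{a\}$ is good for the cut
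$$j\mapsto\min\{g(j),\,p_a(j)-1\}.$$
We therefore need a maximal element $\theta$ of $\Gamma(X\setminus\{a\},D')$, and an attainable order for $a$, such that $U_a$ avoids $D'_a$ and $p_a(j)\le\theta(j)+1$ whenever $\theta(j)<g(j)$. For each $\theta$, this is one query to $a$.

It remains to list the maximal elements by recursive tests. Suppose that $\theta^1,\dots,\theta^r$ have been found. Another one exists exactly when, for some coordinates $j_1,\dots,j_r$, the least cut $g'$ with $g'(j_s)>\theta^s(j_s)$ for all $s$ exists and belongs to the set. This takes at most $c^r$ tests. Given such a $g'$, we raise its coordinates one at a time, by binary search, and reach a new maximal element.

By Lemma 4, $r\le f(c)$. Hence each test makes at most $f_1(c)\ln k$ recursive tests and queries, for a computable function $f_1$. The depth of the recursion is $c$, and $(\ln k)^c\le c!\,k$. This proves the first claim, and Lemma 5 gives the second. ∎

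## 5 Women's Side

We now assume that all of the teams are women. The main difference from the men's side is that the targets determine the entire matching. Let $\nu$ be the output of GS when each team accepts only its target.

**Lemma 6.** *If some orders for the teams are successful, then the output of GS for these orders is $\nu$.*

The suitors of every woman are thus known in advance. A team has to rank its target above them, and its only other relevant decision is which of them comes first. Algorithm 2 makes these decisions greedily.

> **Algorithm 2: Manipulation across teams from the women's side**
>
> 1. Compute $\nu$. If it is not perfect, return false.
> 2. Let $Z$ be the set of women that have no suitor in $\nu$.
> 3. As long as possible, add to $Z$ a woman $w\notin Z$ of one of the following kinds:
>    - $w$ is honest and $\operatorname{next}_\nu(w)\in Z$;
>    - $w$ is a team with an attainable order in which its target is above all of its suitors, and the spouse of its best suitor is in $Z$.
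> 4. Return true if and only if $Z=W$.

**Theorem 4.** *For every SWF and any numbers of manipulators, Algorithm 2 decides MT-w. It can be implemented in polynomial time with at most $ck$ calls to the one-team problem, each on one of the given teams. For scoring rules with one manipulator per team, MT-w is in P.*

## 6 Both Sides

Theorems 3 and 4 give polynomial-time algorithms for any fixed number of Borda voters in distinct teams on the same side. This fails when the coalition spans the two sides. The reason is that a men's team may be unable to avoid making many proposals, and these proposals send new suitors to a women's team, which can reject only a few of them.

**Theorem 5.** *Under the Borda rule, MT is NP-complete even with one men's team, one women's team, and one manipulator in each.*

## 7 Profitable Coalitions

So far the targets were prescribed. We now let the voters judge the outcome by their sincere preferences, and we allow any *stable mechanism*, that is, any function that selects a stable matching for the submitted orders. In this section the sides may have different sizes, and being unmatched is the worst outcome. We fix a stable mechanism, a team size $n\ge2$, and an SWF $\mathcal F$ for $n$ voters and any number $k\ge 3$ of candidates.

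**Definition 3 (Profitable Coalition, PC).** We are given a market in which some men are teams, the sincere ballots of all of their voters, a set $R$ with one voter from each team, and a voter $r\in R$. We are asked whether some set $S$, with $r\in S\subseteq R$, can change its ballots so that every member of $S$ strictly prefers the new spouse of his team to the old one.

The SWF is *non-imposed* if, for any two candidates $a,b$, some profile puts $a$ above $b$. It is *Paretian* if it puts $a$ above $b$ whenever all of the voters do, and it is *anonymous* if it is symmetric in the voters. It is *dictatorial for $k$* if, with $k$ candidates, it always outputs the ballot of one fixed voter.

**Theorem 6.**

1. *If $\mathcal F$ is dictatorial for $k$ and the mechanism is GS, then every instance of PC with $k$ women is negative.*
2. *Let $\mathcal F$ be non-imposed, and non-dictatorial for all sufficiently large $k$. Then, for every stable mechanism, PC has no polynomial-time algorithm unless NP ⊆ P/poly.*
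3. *Let $\mathcal F$ be anonymous, Paretian and computable in polynomial time. Then, for every stable mechanism, PC is NP-hard even when $|M|=|W|$.*

The proof relies on two lemmas. The first is a well-known consequence of Arrow's theorem [1], which states that a Paretian SWF on at least three candidates that satisfies independence of irrelevant alternatives is dictatorial.

A *witness* consists of a profile, a voter, another ballot for him, and candidates $a,b$ with the following properties. The voter prefers $a$ to $b$. The output puts $b$ above $a$. With his other ballot, the output puts $a$ above $b$.

**Lemma 7.** *A non-imposed, non-dictatorial SWF on $k\ge3$ candidates has a witness.*

The second lemma shows that one such binary decision per team is enough for hardness.

**Lemma 8.** *Given a CNF formula, we can build in polynomial time a market with equal sides and incomplete lists, called the core, as follows. Each team $f_t$ has two acceptable women $a_t$ and $b_t$, and $b_t$ ranks $f_t$ first. One of the teams is $f_0$.*

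1. *If the formula is satisfiable, then there is a set of teams, including $f_0$, with the following property. If exactly these teams rank $a_t$ above $b_t$, then each of them is matched with its $a_t$ in every stable matching.*
2. *If some stable matching, for some orders of the teams, matches $f_0$ with $a_0$, then the formula is satisfiable.*

*Proof of Theorem 6.* (1) Only the dictators in $S$ affect the submitted orders, so a profitable $S$ contains at least one dictator. The teams of these dictators form a set of men who all gain strictly by misreporting to GS. This is impossible by the theorem of Dubins and Freedman [7], which also holds for unequal sides [17].

(2) Build the core, and repeat clauses if necessary so that its number $k$ of women is large. The reduction receives a witness for $k$ candidates as advice. Every team $f_t$ gets the profile of the witness, with its candidates numbered so that $a=a_t$ and $b=b_t$. Its voter in $R$ is the voter of the witness, and $r$ is the voter of $f_0$.

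For each woman, add a new man, her *guard*, who ranks her first. Complete the orders so that every honest agent of the core ranks its core list first, and every woman ranks her guard next.

Consider any orders for the teams, and any stable matching. Each woman gets her guard or a better man. Each team is matched, since $b_t$ ranks it first. Therefore:

$(*)$ Every team $f_t$ is matched with $a_t$ or with $b_t$.

It follows that the core pairs of the matching form a stable matching of the core, since a pair that blocks in the core would also block in the complete market. It also follows that a team that ranks $b_t$ above $a_t$ gets $b_t$. In particular, this is the sincere outcome of every team.

If the formula is satisfiable, let the voters of the teams from Lemma 8(1) cast their other ballots. Each of them obtains $a_t$, and gains. Conversely, if $r$ gains, then $f_0$ is matched with $a_0$, and the formula is satisfiable by Lemma 8(2).

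(3) Let $k$ be the number of women in the core plus one. Consider the profiles in which three fixed candidates are at the top of every ballot, and the others follow in a fixed order. By the Pareto property, these three are at the top of the output. The induced SWF on three candidates is Paretian and anonymous, so it has a witness. Since $n$ is fixed, exhaustive search finds one in polynomial time.

We use this witness as in (2), but we add no guards. Instead, we add one man and one woman who rank each other first. They are matched in every stable matching, and this woman serves as the third candidate of every team.

Each team gets $b_t$ or a woman that it ranks higher. Hence $(*)$ holds for every team whose voter casts one of the two ballots of the witness. It also holds for every team whose voter gains, since $a_t$ is the only available woman that he prefers to $b_t$. The argument of (2) uses $(*)$ only in these cases, so it applies again. ∎

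## 8 Conclusion and Future Work

We analyzed coalitions of voters that are spread over several teams. For scoring rules with one manipulator and one target per team, the problem is polynomial on the women's side. On the men's side it is NP-hard, but fixed-parameter tractable in the number of teams. Thus the side on which GS is strategy-proof is the harder one to manipulate by voting. For profitable coalitions, hardness depends on neither a particular non-dictatorial rule nor a particular stable mechanism.

Several questions remain. The function $h$ in Theorem 3 comes from Ramsey's theorem, and we do not know whether a single-exponential bound is possible. Theorem 6 designates one voter who must gain, and it would be interesting to classify the problem of whether any profitable coalition exists. It is also open whether hardness persists in randomly generated markets.

## Appendix: Omitted Proofs

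### A.1 Proof of Lemma 1

(1) The best suitors of the women on the cycle are exactly the spouses of these women, so the result is a perfect matching. The men that move are better off, and hence no woman gains a suitor. A woman on the cycle gets her best former suitor, whom she prefers to all of her remaining suitors. The other women keep their spouses. So the matching is stable.

(2) Let $Y$ be the set of men who prefer $\mu'$, and let $X=\mu(Y)$. Take $m\in Y$ and $w=\mu'(m)$. Since $\mu$ is stable, $\mu(w)\succ_w m$. Since $\mu'$ is stable, $\mu(w)\in Y$. Thus $\mu'(Y)\subseteq X$, and equality holds by counting.

So every $w\in X$ has the suitor $\mu'(w)$ in $\mu$. Her best suitor $m$ is either $\mu'(w)$ or a man that she prefers to him. By the stability of $\mu'$, in both cases $\mu'(m)\succeq_m w\succ_m\mu(m)$. Hence $\operatorname{next}_\mu$ maps $X$ into $X$, and $X$ contains a cycle.

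The last assertion follows because the output of GS is the stable matching that is best for the men. ∎

### A.2 Proof of Theorem 1

Fix any orders for the teams. Suppose that a stable matching $\mu$ contains the target pairs. Then $\mu$ is also stable when each $m_i$ accepts only $w_i$, so every woman weakly prefers $\nu$ to $\mu$. In particular, $\nu$ is perfect. Each $x\in B_i$ prefers $m_i$ to $\mu(x)$, and so $x\notin U_i$. These two conditions are therefore necessary for success, and we assume them from now on. They imply that $\nu$ contains the target pairs and is stable for the fixed orders.

Call a matching *settled* if it is stable, it contains the target pairs, and each of its cycles passes through a target woman. We need three facts.

**(a) Existence.** Start from any stable matching that contains the target pairs, and shift cycles that avoid the target women as long as possible. By Lemma 1(1), this ends after at most $k^2$ shifts, in a settled matching.

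**(b) Uniqueness.** If $\mu$ and $\mu'$ are settled, then the set in Lemma 1(2) contains no target woman, so it is empty. By symmetry, $\mu=\mu'$.

**(c) The orders are successful if and only if the settled matching has no cycle.** If it has no cycle, it is the output of GS. If it has a cycle through $w_i$, then shifting this cycle gives $m_i$ a better spouse in a stable matching. So GS does not match him with $w_i$.

Now run Trace($j$) with the true answers to the tests. Its matching is always stable, so the scan finds the best suitor of $v$. It shifts only cycles that avoid the target women, so it stops in polynomial time. The same holds for the run of Algorithm 1, which is the case in which every $U_i$ is empty.

The two runs agree until the first positive test, and a positive test stops the run. Hence the true run stops at the suitor $m_i$ exactly when the pointer graph has the arc $j\to i$. If no arc leaves $j$, it stops at a woman without suitors.

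When the true run stops, its matching has a $\operatorname{next}$-path from $w_j$ to $w_i$, or to a woman without suitors, with no target woman in its interior. A cycle that avoids the target women is disjoint from this path. Shifting it creates no suitors, and it moves none of the spouses of the women on the path. So the path is preserved. By (a) and (b), the same path is present in the settled matching.

This holds for every $j$. Hence the settled matching has a cycle exactly when the pointer graph does, and (c) completes the proof. The bound on the length holds since there are at most $ck$ entries. ∎

### A.3 Proof of Lemma 2

In addition to $z$, the targets and the women $x_e$, create a woman $v_{j,e}$ for each item $e$ of each list $Q_j$. We arrange the women in two ways.

- The *ring* of $e$ consists of $x_e$ and all of the women $v_{j,e}$, in a cyclic order. It has at least two women. We write $v^-$ and $v^+$ for the women before and after $v$ on her ring.
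- The *track* of $j$ consists of $w_j$, followed by the women $v_{j,e}$ in the order of $Q_j$. We write $\operatorname{pred}(v)$ and $\operatorname{succ}(v)$ for the neighbors of $v$ on her track.

The men are the teams, a man $g$, and a man $h_v$ for each ring woman $v$. The two sides have the same size. The man $g$ and the woman $z$ rank each other last. The other orders begin as follows, where undefined terms are omitted:

| Agent | Beginning of the order |
|---|---|
| $h_v$ | $\operatorname{pred}(v),\ v,\ v^+$ |
| $v=x_e$ | $h_{v^-},\ m_{o(e)},\ h_v,\ g$ |
| $v=v_{j,e}$ | $h_{v^-},\ h_v,\ h_{\operatorname{succ}(v)},\ g$ |
| $w_j$ | $m_j,\ h_{\operatorname{succ}(w_j)},\ g$ |

Since $v^+$ ranks $h_v$ first, no stable matching matches $h_v$ with $z$. Thus, under successful orders, $z$ is matched with $g$. She ranks him last, so no $U_i$ contains $z$.

Now assume that no $U_i$ contains $z$. Let $\mu$ match each team with its target, and $g$ with $z$. Let it match $h_v$ with $v^+$ if the item of his ring is active, and with $v$ otherwise.

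This matching is stable. The targets and the women on active rings have their first choices, and $z$ has no suitor. A woman $v$ on an inactive ring prefers to her spouse only $h_{v^-}$ and, if $v=x_e$, the owner of $e$. Neither of them is her suitor.

On an active ring, $\operatorname{next}_\mu(v)=v^+$ for $v\ne x_e$, and $\operatorname{next}_\mu(x_e)=w_{o(e)}$. Now let $v$ be a target or a woman on an inactive ring. If $\operatorname{succ}(v)$ is undefined, then her best suitor is $g$, and $\operatorname{next}_\mu(v)=z$. Otherwise her best suitor is $h_{\operatorname{succ}(v)}$. In this case $\operatorname{next}_\mu(v)$ is on the ring of $\operatorname{succ}(v)$, and it equals $\operatorname{succ}(v)$ if that ring is inactive.

So every path moves forward along a track until it reaches $z$ or an active ring, and from an active ring it reaches the target of the owner. Hence $\mu$ is settled, and it has a cycle exactly when the pointer graph does. Fact (c) of Section A.2 completes the proof. ∎

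### A.4 Proof of Lemma 3

We use induction on the number of vertices; the empty graph is trivial. Delete all of the arcs that enter $Z$, and take $a\in Z$. Let $P$ be the set of out-neighbors of $a$ that are labeled max, and let $B$ be the set of vertices that are reachable from $P$. Then $B\cap Z=\emptyset$. Let $A$ consist of all vertices outside $B\cup\{a\}$. No arc leads from $B$ to $A$.

Order $B$ by induction, with $P$ in the role of $Z$. Order $A$ by induction, where the role of $Z$ is played by $Z\setminus\{a\}$ together with the out-neighbors of $a$ in $A$. Every vertex of $A$ is reachable within $A$ from this set, since a path that enters $B$ stays there. Combine the orders as $B<a<A$.

An out-neighbor of $a$ in $A$ is labeled min and has no in-neighbor in $B$, so it points to $a$. Every other vertex of $A\setminus Z$ has all of its in-neighbors in $A$, so it keeps its pointer. Thus the pointers lead from every vertex of $A$ to $Z$.

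A vertex of $P$ points into $A\cup\{a\}$. Every other vertex of $B$ either keeps its pointer or points into $A\cup\{a\}$. Thus the pointers also lead from every vertex of $B$ to $Z$. ∎

### A.5 Proof of Lemma 4

Let $g^1,g^2,\dots$ be distinct maximal elements, and fix a good choice for each of them. We call the index of a choice its *level*.

For $i,j\in X$, let $p_i^l(j)$ be the position of the first entry of $Q_j$ that is owned by $i$ and is active at level $l$, or $\infty$ if there is none. Represent the cut by an additional vertex $0$, with $p_0^l(j)=g^l(j)+\tfrac12$. Let
$$t^l(j)=\min_{i\in X\cup\{0\}}p_i^l(j).$$
In a given list, different vertices never share a finite position, even at different levels. So the minimum is attained by a unique vertex $\pi^l(j)$. Since the choice is good, iterating $\pi^l$ leads from every team to $0$.

Color each pair of levels $l<m$ by $\pi^l$, by $\pi^m$, and by the truth values of
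$$p_i^l(j)<t^m(j)\qquad\text{and}\qquad p_i^m(j)<t^l(j)$$
for all $i\in X\cup\{0\}$ and $j\in X$. The number of colors is bounded in terms of $c$. By Ramsey's theorem, if the number of levels exceeds a computable bound $f(c)$, then there are $L=2c+4$ levels whose pairs all have the same color. Renumber them as $1,\dots,L$. We derive a contradiction.

These levels have a common map $\pi$. Taking $i=\pi(j)$ shows that each sequence $t^1(j),\dots,t^L(j)$ is strictly increasing, strictly decreasing, or constant.

Define a graph on $X\cup\{0\}$ in which $i$ is an in-neighbor of $j$ if $i=\pi(j)$, or if $p_i^l(j)<t^m(j)$ for some $l,m$. Every vertex is reachable from $0$. Label $j$ max if its sequence is decreasing, and min otherwise.

Suppose that the vertices $i$ are given distinct levels $l_i\in\{2,\dots,L-1\}$. We claim that $p_i^{l_i}(j)$ is minimized by the in-neighbor of $j$ with the lowest level if $j$ is labeled min, and by the one with the highest level if $j$ is labeled max.

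- **The sequence of $j$ is increasing.** Since $p_i^l(j)\ge t^l(j)$, the inequality $p_i^l(j)<t^m(j)$ requires $l<m$. All pairs have the same color, so every in-neighbor $i$ satisfies $t^l(j)\le p_i^l(j)<t^{l+1}(j)$ for all $l<L$. Every other vertex satisfies $p_i^l(j)\ge t^L(j)$ for all $l$. The claim follows.
- **The sequence is decreasing.** The argument is symmetric.
- **The sequence is constant.** Then $\pi(j)$ is the only in-neighbor, and it attains the minimum for any levels.

Take the order of Lemma 3 with $Z=\{0\}$, and give the vertices the levels $2,4,6,\dots$ in this order. Let $\lambda\le2c+2$ be the level of vertex $0$. Let each team $i$ use the order that it has at level $l_i$. These orders are attainable and avoid the sets $D_i$, so they form a choice.

By the claim, this choice is good for $g^\lambda$. Moving vertex $0$ to level $\lambda+1$ does not change the order of the levels, so the choice has the same pointers for $g^{\lambda+1}$. The pointer of $j$ depends only on coordinate $j$ of the cut. Hence the choice is also good for the coordinatewise maximum of $g^\lambda$ and $g^{\lambda+1}$. This is impossible, since they are distinct maximal elements. ∎

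### A.6 Proof of Lemma 5

Let $w$ be the target, and suppose that some ballot satisfies the query. For each $s$, choose a representative in $U_i\cap A_s$. Keep $w$ in its position, and move the representatives to the highest other positions. Preserve the relative order of the representatives, and also that of the remaining women. No representative moves down and no other woman moves up, so the query is still satisfied.

We may therefore guess the position of $w$ and, for each $s$, which of the $c$ highest other positions holds a representative of $A_s$. Once the position of $w$ is fixed, whether a woman finishes above $w$ depends only on her own position. A woman of $D$ may take only positions that leave her below $w$. A position that was guessed for $A_s$ may take only women of $A_s$ who finish above $w$ from there. A suitable ballot is exactly a perfect matching of women to positions under these restrictions. ∎

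### A.7 Proof of Lemma 6

Let $\mu$ be the output for successful orders. It is also stable when each team accepts only its target, so every man weakly prefers $\nu$ to $\mu$. Hence $\nu$ is perfect, and it contains the target pairs.

Every suitor of a team in $\nu$ is also its suitor in $\mu$, so the team ranks him below its target. No honest woman belongs to a pair that blocks $\nu$. Thus $\nu$ is stable for the successful orders, and every man weakly prefers $\mu$ to $\nu$. Therefore $\mu=\nu$. ∎

### A.8 Proof of Theorem 4

By Lemmas 1 and 6, orders are successful exactly when $\nu$ is perfect, is stable for them, and has no cycle.

Suppose that the algorithm returns true. Give each team the order with which it was added to $Z$, or any attainable order if it has no suitor. Then $\nu$ is stable. The map $\operatorname{next}_\nu$ always leads to a woman who entered $Z$ earlier, so there is no cycle.

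Conversely, suppose that successful orders exist and $Z\ne W$. Under these orders, the path from a woman outside $Z$ ends at a woman without suitors, who is in $Z$. So some $w\notin Z$ has $\operatorname{next}_\nu(w)\in Z$, and she can still be added.

We now implement the test for a team $w$. Let $m^*$ be its target, let $S\neq\emptyset$ be its set of suitors, and let $T=\{m\in S:\nu(m)\in Z\}$. Build a market with the same men, the team $w$, and a woman $y_m$ for each $m\ne m^*$:

- The woman $y_m$ ranks $m$ first.
- The order of a man $m\in S$ begins with $w,y_m$.
- The order of a man $m\notin S\cup\{m^*\}$ begins with $y_m$.
- The order of $m^*$ begins with the women $y_m$ for $m\in S\setminus T$, followed by $w$.

When $w$ accepts only $m^*$, GS matches $m^*$ with $w$ and every other $m$ with $y_m$. This matching is stable exactly when $w$ ranks $m^*$ above $S$. It has a cycle exactly when the best suitor of $w$ is in $S\setminus T$. So the one-team instance is positive exactly when $w$ passes the test. There are at most $k$ rounds, with at most $c$ tests in each.

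For a scoring rule with one manipulator, we perform the test directly. Guess the best suitor $m\in T$ and the positions of $m$ and $m^*$ in the ballot, and check that $m^*$ finishes above $m$. Every other suitor may take only positions that leave him below $m$. This is a bipartite matching problem. ∎

### A.9 Proof of Theorem 5

Membership in NP is clear. We reduce from Clique. Let $(V,E)$ be a graph, and let $2\le\kappa\le|V|$ with $|E|\ge\binom\kappa2$.

The teams are $\hat m$, with target $w^*$, and $\hat w$, with target $m^*$. Each target ranks its team first. For each $\beta\in V\cup E$, create a *block* with men $a_\beta,b_\beta$ and women $x_\beta,y_\beta$. The orders begin as follows:

| Agent | Beginning of the order |
|---|---|
| $a_e$, for $e=\{u,v\}$ | $x_e,\ x_u,\ x_v,\ y_e$ |
| $a_v$ | $x_v,\ \hat w,\ y_v$ |
| $b_\beta$ | $y_\beta,\ x_\beta$ |
| $x_e$ | $b_e,\ \hat m,\ a_e$ |
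| $x_v$ | $b_v$, the men $a_e$ with $v\in e$, $a_v$ |
| $y_\beta$ | $a_\beta,\ b_\beta$ |

The *special* candidates of $\hat m$ are the women $x_e$, and its budget is $\tau=|E|-\binom\kappa2$. The special candidates of $\hat w$ are the men $a_v$, and its budget is $\tau=\kappa$. In each team, ties are broken in favor of the target. The honest votes put every special candidate exactly $k-\tau$ points ahead of the target, and every other candidate at least $k$ points behind it.

Such votes can be built as in [6]. Take a ballot and its reverse, and exchange two adjacent candidates in one of them. Compared with a complete tie, this transfers one point between the two. Using one other candidate as the source, transfer $k$ points to the target and $2k-\tau$ points to each special candidate.

The other candidates always finish below the target. A special candidate finishes below the target only if the manipulator gives it at most $\tau-1$ points. This is also sufficient when he ranks the target first. Thus a team can keep any $\tau$ special candidates below its target, and no more.

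Suppose that the manipulation succeeds. Since $y_\beta$ ranks $a_\beta$ first and $x_\beta$ ranks $b_\beta$ first, every man of a block gets one of the women shown in his row. Hence $x_e$ and $y_e$ are matched within their block, and then so are $x_v$ and $y_v$. Call a block *crossed* if $a_\beta$ is matched with $y_\beta$. Stability implies the following:

- If $\hat m$ ranks $x_e$ above $w^*$, then $e$ is crossed.
- If $e$ is crossed, then both of its endpoints are crossed.
- If $v$ is crossed, then $\hat w$ ranks $a_v$ below $m^*$.

So at least $\binom\kappa2$ edges have their endpoints among at most $\kappa$ vertices, and these vertices form a clique of size $\kappa$.

Conversely, take a clique of size $\kappa$. Let $\hat m$ rank above $w^*$ exactly the women $x_e$ of its edges, and let $\hat w$ rank the men $a_v$ of its vertices below $m^*$. Match the teams with their targets, match every block internally, and cross exactly the blocks of the clique's vertices and edges.

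Only $\hat w$ and the women of crossed blocks have suitors, and each of them prefers her spouse to her suitors. So the matching is stable. On the crossed blocks, the map $\operatorname{next}$ follows the pattern
$$\hat w\to y_v\to x_v\to y_e\to x_e\to w^*.$$
Since $w^*$ has no suitor, there is no cycle. By Lemma 1, this matching is the output of GS. ∎

### A.10 Proof of Lemma 7

Suppose that there is no witness. Then, whenever the output puts $a$ above $b$, it still does so after one ballot is replaced by any ballot that puts $a$ above $b$. Indeed, otherwise the new profile and the old ballot would form a witness.

Start from a profile whose output puts $a$ above $b$, and replace the ballots one at a time. This shows that the SWF is Paretian. The same observation shows that a voter cannot change the outcome between $a$ and $b$ without changing his own comparison of them. This is independence of irrelevant alternatives, so the SWF is dictatorial by Arrow's theorem. ∎

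### A.11 Proof of Lemma 8

Let the clauses be $C_1,\dots,C_q$. We regard them as disjoint sets of occurrences of literals. Two occurrences *conflict* if their literals are opposite.

For each occurrence $t$, and also for $t=0$, create a team $f_t$, a man $p_t$, and women $a_t,b_t$. For $1\le j\le q+1$, create a man $h_j$ and a woman $u_j$. The acceptable partners are listed below, where $t\in C_j$ and $j\le q$. The order inside brackets is arbitrary.

| Agent | List |
|---|---|
| $p_0$ | $a_0,\ u_1$ |
| $p_t$ | $a_t$, [$b_s$ for $s$ in an earlier clause that conflicts with $t$], $u_{j+1},\ a_0$ |
| $h_j$ | $u_j$, [$b_s$ for $s\in C_j$], $a_0$ |
| $h_{q+1}$ | $u_{q+1},\ b_0$ |
| $a_0$ | [all $p_s$ with $s\ne0$, and $h_1,\dots,h_q$], $f_0,\ p_0$ |
| $b_0$ | $f_0,\ h_{q+1}$ |
| $a_t$ | $f_t,\ p_t$ |
| $b_t$ | $f_t$, [the men $p_s$ who list her], $h_j$ |
| $u_i$, for $i\le q+1$ | [the men $p_s$ who list her], $h_i$ |

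(1) Fix a satisfying assignment, and choose a true occurrence $t_j$ in each clause. Let exactly the teams $f_0,f_{t_1},\dots,f_{t_q}$ rank their woman $a_t$ first, and consider any stable matching.

Agents who rank each other first are matched. So $f_{t_j}$ gets $a_{t_j}$. For an occurrence $t$ that was not chosen, $f_t$ gets $b_t$, and consequently $p_t$ gets $a_t$.

An occurrence that conflicts with $t_j$ was not chosen. Thus every woman that $p_{t_j}$ prefers to $u_{j+1}$ is taken. He is the best remaining man of $u_{j+1}$, so these two are matched.

The only remaining man of $b_{t_j}$ is now $h_j$. Hence $h_j$ gets her or a better woman, and he is not matched with $a_0$. So $a_0$ gets none of the men that she prefers to $f_0$. Since $f_0$ ranks her first, they are matched.

(2) Let $\mu$ be a stable matching with $\mu(f_0)=a_0$. Every man is matched:

- A man that $a_0$ prefers to $f_0$ would otherwise block with her.
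- The men $f_t$ and $p_0$ are the first choices of $b_t$ and $u_1$, respectively.
- The man $h_{q+1}$ is the only remaining man of $b_0$.

Hence $\mu$ is perfect. Let $\mu_0$ be the perfect matching that consists of the pairs $(f_t,b_t)$, $(p_t,a_t)$ and $(h_j,u_j)$. Consider the permutation $w\mapsto\mu(\mu_0(w))$ of the women. Its cycle through $b_0$ begins with $b_0,a_0,u_1$. This cycle contains no fixed point, and it repeats no woman before it returns to $b_0$.

Suppose that the cycle has visited $u_1,\dots,u_j$, where $j\le q$. Since $a_0$ is matched with $f_0$, the cycle continues from $u_j$ to $b_{t_j}$, for some $t_j\in C_j$, and then to $a_{t_j}$. The next woman is either $u_{j+1}$ or a woman $b_s$ of an earlier clause.

In the second case the cycle continues to $a_s$, and possibly through still earlier clauses, until it reaches some $u_i$ with $i\le j$. This would repeat a woman. Therefore, for every $j\le q$,
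$$\mu(h_j)=b_{t_j}\qquad\text{and}\qquad\mu(p_{t_j})=u_{j+1}.$$

If $t_i$ and $t_j$ conflicted for some $i<j$, then $p_{t_j}$ and $b_{t_i}$ would block $\mu$. Hence the literals of $t_1,\dots,t_q$ can all be made true, and the formula is satisfiable. ∎
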